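# Completeness of Second-order Projective Differential Invariants via Channel-by-channel Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The projective equivariant network PDINet rests on a completeness theorem: $6n-5$ explicit polynomials express all second-order projective differential invariants of an $n$-channel image. The original proof computes a moving frame, derives its fundamental invariants, and rewrites them through algebraic identities and two inductions. We give a short proof that needs none of these computations. After an elementary normalization, the polynomials form a triangular system for the derivatives of the image, which is solved one channel at a time by inverting $2\times2$ matrices. Substituting the solution into an invariant expresses that invariant. The argument uses only Taylor's formula and linear algebra in the plane. It covers arbitrary, smooth and rational invariants alike, and it applies at every point where the polynomials determine all invariants.

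## 1 Introduction

Symmetry can be built into a neural network by letting each layer act on differential invariants of its input. Such a layer is equivariant by construction, but its expressive power depends on the invariants it receives. One therefore wants a short list of invariants together with a proof that the list is complete.

Li et al. [2024] built networks of this kind for the affine group. For the projective group, Li et al. [2018] used relative differential invariants of grayscale images, and Olver [2023] classified the grayscale differential invariants by moving frames. Li et al. [2025] then treated images with $n\ge2$ channels. Their main theorem (Theorem 12 there) states that a set $S$ of $6n-5$ polynomial relative invariants expresses every second-order differential invariant.

Their proof reaches $S$ indirectly. It solves for the group parameters of a moving frame and computes nine families of invariants. It then establishes a Plücker relation and a change-of-basis identity, uses them in two inductions to generate a larger family from $S$, and finally rewrites the moving frame invariants in that family. The last two stages depend on cancellations that are checked by expansion. We know of no other proof.

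In this work, we recover the derivatives of the image from $S$, up to a projective transformation. Every invariant is then recovered at once. The key observation is that each channel after the second brings six new Taylor coefficients and six new members of $S$. Up to constant factors and terms already known, these members are the coefficients themselves, written in bases of tangents to the level curves.

The contributions are the following:

- We prove the completeness theorem for all $n\ge2$, including the invariance of $S$, without computing any other generating set or any relation among invariants. The entire proof is Section 2.2 together with Appendices B.1–B.4, and it invokes no result from invariant theory.
- The proof gives an explicit rule for writing any invariant in terms of $S$, and it shows that the members of $S$ are independent.
- We identify the exact genericity condition, which the original statement leaves implicit.

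The set $S$ is due to Li et al. [2025], and our normalization is their cross section with one condition released. Restricting invariants to a cross section is also a standard idea (see Appendix A). The new ingredient is the triangular system of Lemma 4.

## 2 Method

### 2.1 Basic concepts and notations

Fix $n\ge2$ and let $\mathbf u=(u^{[1]},\dots,u^{[n]})$ be a smooth function on an open subset of the plane. Its second-order **jet** at a point $\mathbf p$ is

$$z=\big(\mathbf p,\ (u^{[i]},\mathbf g_i,\mathbf H_i)_{1\le i\le n}\big)\in\mathbb R^{6n+2},$$

where $u^{[i]}$, $\mathbf g_i$ and $\mathbf H_i$ are the value, gradient and Hessian of the $i$-th channel at $\mathbf p$.

A projective transformation $\phi$ with $\phi(\mathbf q)=\mathbf p$ turns $z$ into the jet $\tilde z$ of $\mathbf u\circ\phi$ at $\mathbf q$. We call $z$ and $\tilde z$ **equivalent** and write $W\triangleq\det D\phi(\mathbf q)$. In the notation of Li et al. [2025], $\tilde z=g\cdot z$ with $g=\phi^{-1}$, and $W$ is the weight in their Theorem 6.

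**Definition 1** *Let $\mathcal D$ be a set of jets closed under equivalence, and let $k$ be an integer. A function $F:\mathcal D\to\mathbb R$ is a **relative differential invariant of weight $W^k$** if $F(\tilde z)=W^kF(z)$ for all $z\in\mathcal D$ and all $\phi$ as above. If $k=0$, it is an (absolute) **differential invariant**.*

No regularity is assumed. The domain $\mathcal D$ is there to allow invariants with poles.

### 2.2 Projective transformation

A projective transformation fixing the origin has, after scaling, a matrix $\begin{pmatrix}\mathbf A&0\\ \mathbf c^\top&1\end{pmatrix}$ with $\mathbf A$ invertible. Write $\mathbf c^\top=-\boldsymbol\ell^\top\mathbf A$. The projective transformations sending $\mathbf q$ to $\mathbf p$ are then exactly

$$\phi(\mathbf q+\mathbf x)=\mathbf p+\frac{\mathbf y}{1-\boldsymbol\ell^\top\mathbf y},\qquad \mathbf y=\mathbf A\mathbf x,\qquad \mathbf A\in\mathrm{GL}(2,\mathbb R),\quad \boldsymbol\ell\in\mathbb R^2,$$

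and $W=\det\mathbf A$. The fraction equals $\mathbf y+(\boldsymbol\ell^\top\mathbf y)\mathbf y+O(|\mathbf y|^3)$, so Taylor's formula gives

$$u^{[i]}(\phi(\mathbf q+\mathbf x))=u^{[i]}(\mathbf p)+\mathbf g_i^\top\mathbf y+(\boldsymbol\ell^\top\mathbf y)(\mathbf g_i^\top\mathbf y)+\tfrac12\mathbf y^\top\mathbf H_i\mathbf y+O(|\mathbf y|^3).$$

Hence the action on jets is

$$\tilde u^{[i]}=u^{[i]},\qquad \tilde{\mathbf g}_i=\mathbf A^\top\mathbf g_i,\qquad \tilde{\mathbf H}_i=\mathbf A^\top\big(\mathbf H_i+\boldsymbol\ell\mathbf g_i^\top+\mathbf g_i\boldsymbol\ell^\top\big)\mathbf A. \tag{1}$$

### 2.3 Relative invariants of multi-dimensional functions

Let $\mathbf Q=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The vector $\mathbf v_i\triangleq\mathbf Q\mathbf g_i$ is tangent to the level curve of the $i$-th channel. Put

$$\mathcal J_{ij}\triangleq\mathbf g_i^\top\mathbf v_j,\qquad \mathcal T_{ijk}\triangleq\mathbf v_i^\top\mathbf H_j\mathbf v_k,\qquad \mathcal P_{ij}\triangleq\mathcal T_{iji}+2\mathcal T_{iij}.$$

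Thus $\mathcal J_{ij}=\det(\mathbf g_i\ \mathbf g_j)=\det(\mathbf v_i\ \mathbf v_j)=-\mathcal J_{ji}$ and $\mathcal T_{ijk}=\mathcal T_{kji}$. The set $S$ of Li et al. [2025] is the union of

$$\begin{aligned}
S_0&=\{u^{[i]}\},& S_1&=\{\mathcal J_{i,i+1}\},& S_2&=\{\mathcal J_{i,i+2}\},\\
S_3&=\{\mathcal T_{iii}\},& S_4&=\{\mathcal P_{i,i+1}\},& S_5&=\{\mathcal P_{i+1,i}\},
\end{aligned}$$

where all indices lie between $1$ and $n$. (We take $\mathcal T_{ijk}$ from their equation (29) and $S_4$ from their Appendix B.3. Their displays (24) and (33) contain index misprints.) We write $S(z)\in\mathbb R^{6n-5}$ for the list of values at $z$.

The following statement, their Theorem 6, is read off from (1).

**Theorem 2** *The functions $u^{[i]}$ are absolute invariants, the $\mathcal J_{ij}$ are relative invariants of weight $W$, and the $\mathcal T_{iii}$ and $\mathcal P_{ij}$ are relative invariants of weight $W^2$.*

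In particular, the dense open set

$$\Omega\triangleq\{z\mid \mathcal J_{12}\mathcal J_{23}\cdots\mathcal J_{n-1,n}\ne0\}$$

is closed under equivalence. Working on $\Omega$ adds no hypothesis to the original theorem. Its proof divides by all of these Jacobians, and also by $\mathcal J_{1i}$ for $i\ge3$; see equations (14), (50) and (65) of Li et al. [2025].

### 2.4 Channel-by-channel reconstruction

Call a jet $z\in\Omega$ **normal** if

$$\mathbf p=0,\qquad \mathbf g_1=(1,0)^\top,\qquad \mathbf g_2=(0,\mathcal J_{12})^\top,\qquad \mathcal T_{112}=\mathcal T_{212}=0. \tag{2}$$

The parameters $\mathbf q$, $\mathbf A$ and $\boldsymbol\ell$ take care of the conditions of order zero, one and two, respectively.

**Lemma 3** *Every jet in $\Omega$ is turned into a normal jet by a transformation with $W=1$.*

On $\Omega$, any two consecutive tangents $\mathbf v_i,\mathbf v_{i+1}$ form a basis. In this basis, two members of $S$ give the two entries of $\mathbf g_{i+2}$. Once $\mathbf H_i$ is known, three members give the three entries of $\mathbf H_{i+1}$. To state the outcome, let $\Sigma\subset\mathbb R^{6n-5}$ be the set of lists whose $S_1$-entries are nonzero.

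**Lemma 4** *For every $s\in\Sigma$ there is exactly one normal jet $N(s)$ with $S(N(s))=s$. Its coordinates are polynomials in the entries of $s$ and the reciprocals of the $S_1$-entries.*

### 2.5 Completeness of the invariants

The two lemmas combine to give the main theorem.

**Theorem 5** *The $6n-5$ members of $S$ are algebraically independent relative invariants, and they express all second-order differential invariants of the projective group. Precisely, every absolute or relative invariant $F:\mathcal D\to\mathbb R$ satisfies*

$$F(z)=(F\circ N)(S(z))\qquad\text{for all } z\in\mathcal D\cap\Omega. \tag{3}$$

*The function $F\circ N$ is continuous, smooth or rational whenever $F$ is.*

This contains Theorem 12 of Li et al. [2025]. Their Theorems 8 and 11, which were steps toward it, follow by taking $F=\mathcal J_{ij}$ and $F=\mathcal P_{ij}$.

Two complements, which the proof of Theorem 5 does not use, describe the absolute invariants and the role of $\Omega$. Let $\hat S$ be obtained from $S$ by dividing each member of weight $W^k$ by $\mathcal J_{12}^k$. One entry of $\hat S$ is the constant $1$.

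**Corollary 6** *The other $6n-6$ entries of $\hat S$ are fundamental invariants on $\Omega$: their differentials are independent at every point, and every absolute invariant $F$ equals $(F\circ N)\circ\hat S$ on $\mathcal D\cap\Omega$. Two jets in $\Omega$ are equivalent if and only if they have the same $\hat S$.*

**Proposition 7** *For every jet $z\notin\Omega$ there are a jet $z'$ and an absolute invariant $F$ with $S(z')=S(z)$ and $F(z')\ne F(z)$.*

Thus $\Omega$ is exactly the set of jets at which $S$ determines all invariants. Complete proofs are in Appendix B.

## 3 Conclusion

The invariants behind PDINet are complete because they are coordinates on the space of normal jets, related to the Taylor coefficients by a triangular change of variables. This observation replaces the explicit moving frame, its invariants, and all of the identities used to rewrite them. It also gives the substitution rule (3).

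Like the original theorem, the result concerns second-order invariants of at least two scalar channels. Proposition 7 shows a limitation of the set $S$ itself: it loses information wherever two consecutive channels have linearly dependent gradients. We have not studied whether adding further invariants improves a trained network.

## A Related work

### A.1 Projective differential invariants

The term $\boldsymbol\ell\mathbf g_i^\top+\mathbf g_i\boldsymbol\ell^\top$ in (1) is the effect on a Hessian of the projective change of connection of Weyl [1921]. The quantity $\mathcal T_{iii}$ is the flex operator of web geometry [Goldberg and Lychagin, 2008], and its relative invariance is known in image analysis [Li et al., 2018, Olver, 2023]. Bedratyuk [2025, 2026] treats a different problem, that of first derivatives of one channel at several points. Kruglikov and Schneider [2026] prove in a general algebraic setting that relative differential invariants are finitely generated, as a differential algebra, after localization. Their result does not single out $S$.

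### A.2 Cross sections

An invariant is determined by its restriction to a cross section. This principle underlies moving frames [Fels and Olver, 1999] and their algebraic counterparts [Hubert and Kogan, 2005, Kruglikov, 2026], and (3) is a replacement rule in that tradition. The principle does not decide whether a prescribed list such as $S$ is complete, which is the task of Lemma 4. The gradient half of that lemma is familiar. After relabeling, $S_1\cup S_2$ consists of the Plücker coordinates of a zigzag triangulation of an $n$-gon, and these generate the other Plücker coordinates [Fomin and Zelevinsky, 2003]. None of the results in this appendix is used below.

## B Detailed proofs

### B.1 Proof of Theorem 2

*Proof.* Every $2\times2$ matrix satisfies $\mathbf A\mathbf Q\mathbf A^\top=(\det\mathbf A)\mathbf Q$, so (1) gives $\mathbf A\tilde{\mathbf v}_i=W\mathbf v_i$. Put $\lambda_i\triangleq\boldsymbol\ell^\top\mathbf v_i$. Then (1) yields

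$$\tilde{\mathcal J}_{ij}=W\mathcal J_{ij},\qquad \tilde{\mathcal T}_{ijk}=W^2\big(\mathcal T_{ijk}+\lambda_i\mathcal J_{jk}+\lambda_k\mathcal J_{ji}\big). \tag{4}$$

The extra terms in the bracket sum to $0$ for $\mathcal T_{iii}$, to $-2\lambda_i\mathcal J_{ij}$ for $\mathcal T_{iji}$, and to $\lambda_i\mathcal J_{ij}$ for $\mathcal T_{iij}$. They therefore cancel in $\mathcal P_{ij}$. $\square$

### B.2 Proof of Lemma 3

*Proof.* Take $\mathbf q=0$, and define $\mathbf A$ by $\mathbf A^\top(\mathbf g_1\ \mathbf g_2)=\mathrm{diag}(1,\mathcal J_{12})$. Comparing determinants gives $W=1$. By (4),

$$\tilde{\mathcal T}_{112}=\mathcal T_{112}+\lambda_1\mathcal J_{12},\qquad \tilde{\mathcal T}_{212}=\mathcal T_{212}+2\lambda_2\mathcal J_{12}.$$

Since $\mathbf v_1,\mathbf v_2$ is a basis, the choice of $\boldsymbol\ell$ lets us prescribe $\lambda_1$ and $\lambda_2$ freely. Choose them so that both expressions vanish. $\square$

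### B.3 Proof of Lemma 4

*Proof.* Mark the prescribed entries of $s$ with a bar, and let $\mathbf V_i\triangleq(\mathbf v_i\ \mathbf v_{i+1})$, so that $\det\mathbf V_i=\mathcal J_{i,i+1}$. We solve the equations $S(z)=s$ together with (2). Those of order zero fix $\mathbf p$ and the $u^{[i]}$.

*Gradients.* The first-order equations are $\mathbf g_1=(1,0)^\top$, $\mathbf g_2=(0,\bar{\mathcal J}_{12})^\top$ and

$$\mathbf g_{i+2}^\top\mathbf V_i=-\big(\bar{\mathcal J}_{i,i+2},\ \bar{\mathcal J}_{i+1,i+2}\big),\qquad i=1,\dots,n-2. \tag{5}$$

At step $i$, the preceding equations have already fixed $\mathbf V_i$ and ensured that $\det\mathbf V_i=\bar{\mathcal J}_{i,i+1}\ne0$. So (5) has exactly one solution $\mathbf g_{i+2}$. After the last step, all the $\mathbf V_i$ are known and invertible.

*Hessians.* By the definitions of $\mathcal T$ and $\mathcal P$, the second-order equations are $\mathbf V_1^\top\mathbf H_1\mathbf V_1=\mathrm{diag}(\bar{\mathcal T}_{111},0)$ and, for $i=1,\dots,n-1$ and $j=i+1$,

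$$\mathbf V_i^\top\mathbf H_j\mathbf V_i=\begin{pmatrix}\bar{\mathcal P}_{ij}-2\mathcal T_{iij}&\tfrac12(\bar{\mathcal P}_{ji}-\mathcal T_{jij})\\[2pt] \tfrac12(\bar{\mathcal P}_{ji}-\mathcal T_{jij})&\bar{\mathcal T}_{jjj}\end{pmatrix}. \tag{6}$$

The first equation has exactly one solution $\mathbf H_1$, which is symmetric. The right side of (6) is symmetric and involves no Hessian other than $\mathbf H_i$. So (6) has exactly one symmetric solution $\mathbf H_{i+1}$ at each step.

Each equation has been used exactly once, which proves existence and uniqueness. The only nonconstant divisors are the determinants $\bar{\mathcal J}_{i,i+1}$. $\square$

### B.4 Proof of Theorem 5

*Proof.* Let $z\in\mathcal D\cap\Omega$, and let $\tilde z$ be the normal jet given by Lemma 3. Since $W=1$, we have $F(\tilde z)=F(z)$, and $S(\tilde z)=S(z)$ by Theorem 2. Lemma 4 then gives $\tilde z=N(S(z))$, which proves (3).

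The map $N$ is rational with no pole on $\Sigma$, so $F\circ N$ inherits the stated regularity from $F$. Finally, $S$ takes every value in the open set $\Sigma$, so its members satisfy no nonzero polynomial relation. $\square$

This completes the proof of the main theorem.

### B.5 Proof of Corollary 6

*Proof.* By Theorem 2, $\hat S$ is invariant, and a transformation with $W=1/\mathcal J_{12}(z)$ turns $z\in\Omega$ into a jet $z'$ with $S(z')=\hat S(z)$. By B.4, $z$ is therefore equivalent to $N(\hat S(z))$. This proves both the formula for $F$ and the criterion for equivalence.

For $s\in\Sigma$ with $\bar{\mathcal J}_{12}=1$ we have $\hat S(N(s))=s$, so $\hat S$ has rank $6n-6$ at $N(s)$. Every jet in $\Omega$ is equivalent to such a point. The transformations act by local diffeomorphisms that preserve $\hat S$, so the rank is $6n-6$ throughout $\Omega$. $\square$

### B.6 Proof of Proposition 7

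*Proof.* It suffices to find $z'$ not equivalent to $z$ with $S(z')=S(z)$, since $F$ can then be the indicator function of the class of $z$. We change only the Hessians. Let $\mathcal J_{ij}(z)=0$ with $j=i+1$.

*Case 1: the gradients span the plane.* The tangents $\mathbf v_i,\mathbf v_j$ are multiples of one vector $\mathbf v$. The $3n-2$ members of $S_3\cup S_4\cup S_5$ are linear in the $3n$ Hessian entries. Four of them, $\mathcal T_{iii},\mathcal T_{jjj},\mathcal P_{ij},\mathcal P_{ji}$, are linear combinations of $\mathbf v^\top\mathbf H_i\mathbf v$ and $\mathbf v^\top\mathbf H_j\mathbf v$. Hence the changes of Hessians that preserve $S$ form a space of dimension at least $4$. A transformation preserving the gradients has $\mathbf A=\mathbf I$. By (1), the changes that lead to equivalent jets therefore form a space of dimension at most $2$.

*Case 2: the gradients do not span the plane.* All tangents are multiples of one vector $\mathbf v\ne0$, so $S$ depends on the Hessians only through the numbers $\mathbf v^\top\mathbf H_k\mathbf v$. Choose $(a,b)\ne(0,0)$ with $a\mathbf g_1+b\mathbf g_2=0$. By (1), the matrix $\mathbf M=a\mathbf H_1+b\mathbf H_2$ transforms into $\mathbf A^\top\mathbf M\mathbf A$, so its rank is constant on the class of $z$. Without changing $S$, we can make $\mathbf M$ any symmetric matrix with the given value of $\mathbf v^\top\mathbf M\mathbf v$. These matrices include both singular and nonsingular ones. $\square$

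## C Discussion

The moving frame invariants of Li et al. [2025, Section 2.4] played no part above, but they also follow quickly from (1). Their cross section consists of the conditions (2) and $\mathcal J_{12}=1$. If $\mathcal J_{12}\ne0$, exactly one transformation reaches it, because the conditions force

$$\mathbf q=0,\qquad \mathbf A=\frac{(\mathbf v_2\ \ {-\mathbf v_1})}{\mathcal J_{12}},\qquad \lambda_1=-\frac{\mathcal T_{112}}{\mathcal J_{12}},\qquad \lambda_2=-\frac{\mathcal T_{212}}{2\mathcal J_{12}}.$$

The coordinates of the resulting jet are therefore a complete set of invariants on $\{\mathcal J_{12}\neq0\}$. By (1), they are the $u^{[i]}$ together with

$$\tilde u^{[i]}_x=-\frac{\mathcal J_{2i}}{\mathcal J_{12}},\qquad \tilde u^{[i]}_y=\frac{\mathcal J_{1i}}{\mathcal J_{12}},\qquad \tilde u^{[i]}_{xx}=\frac{\mathcal J_{12}\mathcal T_{2i2}+\mathcal J_{2i}\mathcal T_{212}}{\mathcal J_{12}^3},$$

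$$\tilde u^{[i]}_{xy}=-\frac{2\mathcal J_{12}\mathcal T_{1i2}+2\mathcal J_{2i}\mathcal T_{112}+\mathcal J_{1i}\mathcal T_{212}}{2\mathcal J_{12}^3},\qquad \tilde u^{[i]}_{yy}=\frac{\mathcal J_{12}\mathcal T_{1i1}+2\mathcal J_{1i}\mathcal T_{112}}{\mathcal J_{12}^3}.$$

These agree with their equations (14)–(22), except for (21). As printed, that expression equals $2u^{[i]}_{xy}$ on the cross section, so it appears to contain a misplaced factor of $2$.
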